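Claude

*Autonomous unpublished manuscript*

UNAVOIDABLE GHOSTS AND WEIGHTED HARMONIC RAYLEIGH–RITZ FOR THE POLYNOMIAL EIGENVALUE PROBLEM

**Abstract.** Harmonic Rayleigh–Ritz keeps ghost eigenvalues away from the target. We ask how much further any other test space can push them. Call an extracted value a $\delta$-ghost if the search space offers no residual norm below $\delta$ for any value at least as close to the target. Let $\mu_1$ and $\mu_2$ bound the first two derivatives of the matrix polynomial on the search space near the target, and put $\eta=\mu_2\delta/(2\mu_1^2)$. In the worst case over all polynomials and search spaces, the largest disc that a test space can keep free of $\delta$-ghosts has radius $(\sqrt{2\log(1/\eta)}+o(1))\,\delta/\mu_1$ as $\eta\to0$. The harmonic test space achieves $(2+o(1))\,\delta/\mu_1$, whereas for linear eigenproblems the optimal radius is infinite. The upper bound comes from a quadratic problem without finite eigenvalues, and the lower bound from a harmonic extraction with a suitable weight. We also determine the order of the radius for each dimension of the search space.

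**AMS subject classifications.** 65F15, 65F50, 15A22.

**Key words.** Polynomial eigenvalue problem, harmonic Rayleigh–Ritz, refined Rayleigh–Ritz, ghost eigenvalues, test space, subspace extraction, Riccati equation.

## 1. Introduction: ghosts and the choice of the test space

Let $p(z)=z^lA_l+\cdots+zA_1+A_0$ have complex $n\times n$ coefficients, and suppose that we want its eigenvalues near a target $\tau$. Let $\mathcal U$ be a search space and $\mathcal V$ a test space of the same dimension, with orthonormal bases $U$ and $V$. The solutions of
$$p(\theta)\,u\perp\mathcal V,\qquad u\in\mathcal U,\quad \|u\|=1,$$
are the *Petrov pairs* $(\theta,u)$. Thus the *Petrov values* are the points where $V^*p(\theta)U$ is singular. Here $\|\cdot\|$ is the Euclidean or spectral norm.

One normally selects the Petrov value closest to $\tau$. With $\mathcal V=\mathcal U$, this value may belong to a useless vector. Harmonic Rayleigh–Ritz [1, 2] was designed to prevent this, and Hochstenbach and Sleijpen [3] extended it to polynomials by taking $\mathcal V=p(\tau)\,\mathcal U$. They also extended the refined extraction [4], whose residual norm at a point $z$ is
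$$\sigma(z):=\sigma_{\min}(p(z)U).$$
Their test space is chosen by analogy with the linear case. Is there one that gives much better protection?

To make the question precise, we call a Petrov value $\theta$ a *$\delta$-ghost* if
$$\sigma(z)\ge\delta\quad\text{whenever}\quad|z-\tau|\le|\theta-\tau|.$$
Such a value has a residual norm of at least $\delta$, and neither refining the vector nor moving closer to the target repairs this. If a disc around $\tau$ contains no $\delta$-ghosts, we have an inclusion theorem: each Petrov value in the disc certifies that $\mathcal U$ offers a residual norm below $\delta$ at some point at least as close to $\tau$.

Fix $\delta,\mu_1>0$ and $\mu_2\ge0$. We call $R>0$ *attainable in dimension $k$* if the following holds. For every $p$, of any size and degree, and every $\mathcal U$ of dimension at most $k$ with
$$\|p'(\tau)U\|\le\mu_1,\qquad \|p''(z)U\|\le\mu_2\quad\text{for }|z-\tau|\le R\,\delta/\mu_1, \tag{1.1}$$
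some test space has no $\delta$-ghost in the disc $|z-\tau|\le R\,\delta/\mu_1$. This test space may depend on all the data in any way.

Replacing $p(z)$ by $\delta^{-1}p(\tau+z\delta/\mu_1)$ gives the normalization
$$\tau=0,\qquad\delta=\mu_1=1,\qquad\mu_2=2\eta, \tag{1.2}$$
where, in the original quantities, $\eta:=\mu_2\delta/(2\mu_1^2)$. Hence the supremum of the attainable $R$ depends only on $k$ and $\eta$. We denote it by $R_k(\eta)$, and write $k=\infty$ if the dimension is unrestricted. For fixed $\mu_1$ and $\mu_2$, a small tolerance $\delta$ means a small $\eta$.

THEOREM 1.1. *Let $0<\eta\le e^{-9}$ and $N=\log(1/\eta)$.*

*(a) For $2N\le k\le\infty$,*
$$\frac{\sqrt{2N-2\log N}}{1+2N\eta}\;\le\;R_k(\eta)\;\le\;\sqrt{2N+1}+(2N+1)\,\eta .$$
*The lower bound holds for every $k$. In particular, $R_\infty(\eta)=\sqrt{2\log(1/\eta)}+o(1)$ as $\eta\to0$.*

*(b) For $1\le k\le2N$, with an absolute constant in the $\mathcal O$-term,*
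$$R_k(\eta)=\sqrt{k/e}\;\,\eta^{-1/(k+1)}\,\exp\Big(\mathcal O\Big(\frac{\log 2k}{k}\Big)\Big).$$

*The upper bounds hold already for real quadratic polynomials without finite eigenvalues. The lower bounds are achieved by test spaces $Q\,p(\tau)\,\mathcal U$ with $Q$ Hermitian positive semidefinite, whenever $\sigma(\tau)\ge\delta$; otherwise there are no $\delta$-ghosts.*

For the harmonic test space, the corresponding radius lies between $2-6\eta$ and $2$. It is therefore not optimal, but over all dimensions it loses only a factor of about $\sqrt{N/2}$. This factor is less than $4.4$ even for $\eta=10^{-16}$.

Earlier analyses of the harmonic extraction [5, 6] and of nonlinear Rayleigh–Ritz [7] concern convergence as $\mathcal U$ approaches an eigenvector. Shao [8] recently showed that a Gaussian test space then yields an accurate approximation to a simple eigenpair with high probability, and explicitly leaves aside how to select that pair. Our question concerns the values that compete in this selection. For Hermitian linear problems, harmonic Ritz values give Lehmann's inclusion intervals [9], and second order spectra avoid spurious values [10]. For general linear problems, choosing a test space is essentially a state feedback problem, and ghosts can be moved away by pole assignment [11]. We are not aware of an earlier determination of what test spaces can achieve for polynomials. Our lower bound uses ideas from $H^\infty$ control [12] and from the work of Treil and Wick [13] on the corona problem; we compare with these where they are used.

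Section 2 treats the harmonic test space, and Section 3 constructs ghosts that no test space avoids. Section 4 introduces and analyzes the weighted extraction. We prove Theorem 1.1 in Section 5 and conclude in Section 6.

## 2. Ghosts of harmonic Rayleigh–Ritz

The usual residual bounds for harmonic vectors are taken at the target; cf. [3, (2.4), (4.5)]. For our purpose it is better to look halfway between the target and the harmonic Ritz value.

PROPOSITION 2.1. *Let $(\theta,u)$ be a Petrov pair for $\mathcal V=p(\tau)\,\mathcal U$, with $\theta$ in the disc of (1.1), and let $h=|\theta-\tau|$. Then*
$$\big\|p\big(\tfrac12(\tau+\theta)\big)u\big\|\le\tfrac12\mu_1h+\tfrac38\mu_2h^2 .$$

*Proof.* The vectors $a=p(\tau)u$ and $b=p(\theta)u$ are orthogonal, so $\|a+b\|=\|a-b\|\le\mu_1h+\frac12\mu_2h^2$. By Taylor expansion at the midpoint, $p(\frac12(\tau+\theta))u$ differs from $\frac12(a+b)$ by at most $\frac18\mu_2h^2$. □

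In the normalization (1.2), a ghost with $h\le2$ therefore satisfies $1\le\frac12h+3\eta$. So the harmonic test space works for every $R<2-6\eta$. It fails for $R\ge2$: for
$$p(z)=\begin{bmatrix}1&0\\z-1&1\end{bmatrix},\qquad U=\begin{bmatrix}1\\0\end{bmatrix},$$
we have $\sigma(z)\ge1$ everywhere, and the harmonic Ritz value is $2$.

## 3. Ghosts that no test space avoids

Let $k\ge1$ and $\eta>0$, and number the canonical basis of $\mathbb C^{k+1}$ as $e_0,\dots,e_k$. Define the weighted cyclic shift $C$ by
$$Ce_j=\sqrt{j+1}\;e_{j+1}\quad(0\le j<k),\qquad Ce_k=e_0 .$$
We take $\tau=0$ and
$$p(z)=C-z\operatorname{diag}(1,\dots,1,\eta)+\eta z^2e_ke_0^*,\qquad U=[e_0\ \cdots\ e_{k-1}]. \tag{3.1}$$
Then $\|p'(0)U\|=1$ and $\|p''(z)U\|=2\eta$. On $\mathcal U$, the matrix $C$ acts as the creation operator of the harmonic oscillator. The classical commutation relation of this operator will keep the residuals large.

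THEOREM 3.1. *The polynomial (3.1) has no finite eigenvalues, and $\sigma(z)\ge(1+\eta|z|)^{-1}$ for all $z$. Nevertheless, every test space has a Petrov value with*
$$|\theta|\le s_k:=\big(\sqrt{k!}\,/\,\eta\big)^{1/(k+1)} .$$
*Consequently, $R_k(\eta)\le s_k(1+\eta s_k)$.*

*Proof.* We have
$$p(z)=(I-\eta z\,e_ke_0^*)(C-zUU^*).$$
The first factor has determinant $1$ and inverse $I+\eta z\,e_ke_0^*$. Expansion along the last column shows that the second has determinant $\pm\sqrt{k!}$. So $p$ has no finite eigenvalues.

Put $K(z)=CU-zU$. For $c=(c_0,\dots,c_{k-1})^T$, with $c_{-1}=c_k=0$, expanding the squares gives
$$\|K(z)c\|^2=\sum_{j=0}^k\big|\sqrt j\,c_{j-1}-zc_j\big|^2=\|c\|^2+\sum_{j=0}^{k-1}\big|\sqrt{j+1}\,c_{j+1}-\bar zc_j\big|^2\ge\|c\|^2 .$$
Since $p(z)U=(I-\eta z\,e_ke_0^*)K(z)$, the bound on $\sigma$ follows.

Given a test space, choose $w\ne0$ with $V^*w=0$. It suffices to solve $p(\theta)Uc=w$, that is,
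$$K(\theta)c=w+\eta\theta w_0e_k .$$
The matrix $K(\theta)$ has rank $k$, and its left null space is spanned by the row vector $(\theta^j/\sqrt{j!})_{j=0}^k$. Hence a solution $c$, necessarily nonzero, exists if and only if
$$\sum_{j=0}^k\frac{w_j}{\sqrt{j!}}\,\theta^j+\frac{\eta w_0}{\sqrt{k!}}\,\theta^{k+1}=0 .$$
If $w_0=0$, then $\theta=0$ is a root. Otherwise the product of the $k+1$ roots has modulus $\sqrt{k!}/\eta$, so one of them satisfies $|\theta|\le s_k$.

This Petrov value is a $\delta$-ghost for $\delta=(1+\eta s_k)^{-1}$. Condition (1.1) holds with $\mu_1=1$ and $\mu_2=2\eta/\delta$, and these values give $\mu_2\delta/(2\mu_1^2)=\eta$. Hence no $R\ge s_k/\delta$ is attainable. □

The root estimate is an elementary case of root optimization under one affine constraint on the coefficients, a problem solved in general in [14].

An exact eigenvector in the search space does not help. Append the scalar block $z-\lambda$, with $|\lambda|\ge s_k+1$, to (3.1), and add its eigenvector to $\mathcal U$. Then $\lambda$ is the only finite eigenvalue. The additional scalar equation in $p(\theta)Uc=w$ is solvable for every $\theta\ne\lambda$, so the proof is unchanged. For every test space, a Petrov value closest to the target is then a ghost.

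Symmetry does not help either. The proof uses only that $V^*$ has $k$ rows, so it also applies to the real symmetric polynomial $\left[\begin{smallmatrix}0&p(z)^T\\p(z)&0\end{smallmatrix}\right]$ with search space $\mathcal U\oplus\{0\}$.

## 4. Weighted harmonic Rayleigh–Ritz

As in the linearized harmonic method of [3], we start from the linear part of $p(z)U$ at the target. We use it only to choose the test space, and then project the full polynomial. The projected linear part must therefore stay far enough from singularity to absorb the Taylor remainder.

In this section $L(z)=A+zB$ is a rectangular pencil, $\mathbb D$ is the closed unit disc, and $\mathbb T$ is the unit circle. We write $\|\cdot\|_{\mathbb T}$ for the $L^2$ norm with respect to normalized arc length $dm$.

**4.1. The weight.** Let $\varepsilon(L)$ be the largest $\varepsilon\ge0$ such that
$$\sum_{j\ge1}\|Ac_j+Bc_{j+1}\|^2\ge\varepsilon^2\sum_{j\ge1}\|c_j\|^2 \tag{4.1}$$
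for all finitely supported sequences of vectors. With $c(z)=\sum_{j\ge1}c_jz^{-j}$ we have
$$L(z)c(z)=x+\xi(z),\qquad x=Bc_1,\qquad\xi(z)=\sum_{j\ge1}(Ac_j+Bc_{j+1})z^{-j}, \tag{4.2}$$
and (4.1) reads $\|\xi\|_{\mathbb T}\ge\varepsilon\|c\|_{\mathbb T}$.

The next proposition shows that $\varepsilon(L)$ is the best margin that a test space can give on $\mathbb D$. It is a version for pencils of the known principle that static state feedback is optimal in $H^\infty$ control [12]. We give a direct proof.

PROPOSITION 4.1. *(a) Let $0<\varepsilon\le\varepsilon(L)$. The recursion*
$$Q_0=I,\qquad S_i=A^*Q_iA-\varepsilon^2I,\qquad Q_{i+1}=I-B(B^*B+S_i)^+B^*, \tag{4.3}$$
*where $^+$ denotes the pseudoinverse, converges to a Hermitian positive semidefinite $Q$. The matrix $QA$ has full column rank, and an orthonormal basis $V$ of its range satisfies $\sigma_{\min}(V^*L(z))\ge\varepsilon$ on $\mathbb D$.*

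*(b) If $L$ has a left inverse $G$ that is holomorphic near $\mathbb D$ and satisfies $\|G\|\le1/\varepsilon$ on $\mathbb D$, then $\varepsilon(L)\ge\varepsilon$. In particular, this holds if some test space satisfies $\sigma_{\min}(V^*L(z))\ge\varepsilon>0$ on $\mathbb D$.*

*Proof.* (a) Define
$$J_i(y)=\inf\Big\{\|y+Bc_1\|^2+\sum_{j\ge1}\big(\|Ac_j+Bc_{j+1}\|^2-\varepsilon^2\|c_j\|^2\big)\;:\;c_j=0\text{ for }j>i\Big\}.$$
Then $J_0(y)=\|y\|^2$, and $0\le J_{i+1}\le J_i$ by (4.1). Applying (4.1) to the sequence $c,c_1,c_2,\dots$ gives $J_i(Ac)\ge\varepsilon^2\|c\|^2$. Splitting off the first vector gives
$$J_{i+1}(y)=\inf_c\big\{\|y+Bc\|^2+J_i(Ac)-\varepsilon^2\|c\|^2\big\}. \tag{4.4}$$
If $J_i(y)=y^*Q_iy$, then $S_i$ is positive semidefinite, and (4.4) is a least squares problem with value $y^*Q_{i+1}y$. By induction, $J_i(y)=y^*Q_iy$ for all $i$.

Hence the $Q_i$ decrease to a positive semidefinite limit $Q$, and $S=A^*QA-\varepsilon^2I$ is positive semidefinite. In particular, $QA$ has full column rank. Write $\|y\|_Q^2=y^*Qy$. Evaluating (4.4) at $y-Bc$ and passing to the limit, we obtain
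$$\|y-Bc\|_Q^2\le\|y\|^2+c^*Sc\qquad\text{for all }y,c. \tag{4.5}$$

Now let $z\in\mathbb D$ and $y=VV^*L(z)c$. Then $A^*Q(Ac+zBc-y)=0$. Multiplying by $c^*$ and applying Cauchy–Schwarz gives $\|Ac\|_Q\le\|y-zBc\|_Q$. By (4.5),
$$c^*Sc+\varepsilon^2\|c\|^2=\|Ac\|_Q^2\le\|y\|^2+|z|^2c^*Sc .$$
Therefore $\varepsilon\|c\|\le\|y\|=\|V^*L(z)c\|$.

(b) By (4.2), $c=Gx+G\xi$ on $\mathbb T$. The function $Gx$ contains only nonnegative powers of $z$, so it is orthogonal to $c$. Thus $\|c\|_{\mathbb T}\le\|G\xi\|_{\mathbb T}\le\|\xi\|_{\mathbb T}/\varepsilon$. For the last statement take $G=(V^*L)^{-1}V^*$. □

**4.2. A bound for the margin.** We must now estimate $\varepsilon(L)$ from pointwise information on $L$. For $t>0$ put
$$\gamma_\infty(t)=1+\frac2t\big(e^{t^2/2}-1\big),\qquad\gamma_k(t)=\frac{5k}t\Big(\frac{et^2}k\Big)^{k/2}.$$

THEOREM 4.2. *Suppose that $\sigma_{\min}(L(z))\ge1$ on $\mathbb D$ and $\|B\|\le t$.*

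*(a) For any size of $L$, we have $\varepsilon(L)\ge1/\gamma_\infty(t)$.*

*(b) If $L$ has at most $k$ columns and $k\le t^2$, then $\varepsilon(L)\ge1/\gamma_k(t)$.*

The idea of controlling the derivative of the range projection by a subharmonic weight is taken from Treil and Wick. Their result [13, Th. 0.6], applied with the weight $t^2|z|^2$, gives a holomorphic left inverse of norm $\mathcal O(t^2e^{t^2})$ for large $t$. This would lead to $\sqrt N$ instead of $\sqrt{2N}$ in Theorem 1.1. To match Section 3, we need half their exponent in (a), and the exact power $t^{k-1}$ in (b).

*Proof.* Let $\partial,\bar\partial$ be the Wirtinger derivatives, and let $\alpha$ be area measure divided by $\pi$. On $\mathbb D$ define
$$L^+=(L^*L)^{-1}L^*,\qquad\Pi=I-LL^+,\qquad W=\Pi BL^+,\qquad\kappa=\|W\|^2 .$$
Then $\|L^+\|\le1$, $\kappa\le t^2$, and $W=\Pi W$. Differentiation gives
$$\bar\partial L^+=L^+W^*,\qquad\bar\partial\Pi=-W^*,\qquad\partial\Pi=-W,\qquad\partial\bar\partial\Pi=W^*W-WW^*. \tag{4.6}$$

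*Step 1: reduction to an area integral.* Take $c,x,\xi$ as in (4.2), and let $f(z)=\|\Pi(z)x\|^2$. Since $W^*=W^*\Pi$, we have $\|W^*x\|^2\le\kappa f$.

The row polynomial $h(z)=\sum_{j\ge1}c_j^*z^{j-1}$ satisfies $c(z)^*=zh(z)$ on $\mathbb T$. Green's formula and (4.6) give
$$\int_{\mathbb T}c^*L^+x\,dm=\frac1{2\pi i}\oint_{\mathbb T} hL^+x\,dz=\int_{\mathbb D}hL^+W^*x\,d\alpha .$$
Since $c=L^+x+L^+\xi$ on $\mathbb T$, it follows that
$$\|c\|_{\mathbb T}^2\le\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}+\int_{\mathbb D}\|h\|\sqrt{\kappa f}\,d\alpha . \tag{4.7}$$

*Step 2: a majorant for $f$.* By (4.6), $\partial\bar\partial f=\|Wx\|^2-\|W^*x\|^2$ and $|\partial f|^2=|(\Pi x)^*Wx|^2\le f\|Wx\|^2$. Where $f>0$, we therefore have
$$\partial\bar\partial\log f=\frac{\partial\bar\partial f}f-\frac{|\partial f|^2}{f^2}\ge-\kappa .$$
Let $\phi$ be continuous on $\mathbb D$, vanish on $\mathbb T$, and satisfy $\partial\bar\partial\phi\le-\kappa$ in the interior, in the sense of distributions. Then $g=fe^{-\phi}$ is subharmonic. Indeed, $\log g$ is subharmonic where $g>0$, and the submean inequality is trivial at the zeros of $g$.

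On $\mathbb T$, (4.2) gives $\Pi x=-\Pi\xi$, so $g\le\|\xi\|^2$ there. Hence $g$ is at most the Poisson integral of $\|\xi\|^2$. Its mean over each circle $|z|=\rho<1$ is thus at most $\|\xi\|_{\mathbb T}^2$, and $g(z)\le4\|\xi\|_{\mathbb T}^2/(1-|z|^2)$. Similarly, the circular means of $\|h\|^2$ are at most $\|c\|_{\mathbb T}^2$, and $\|h(z)\|^2\le\|c\|_{\mathbb T}^2/(1-|z|^2)$. So $H=\|h\|\sqrt g$ satisfies
$$\int_{\mathbb T}H(\rho z)\,dm(z)\le\|c\|_{\mathbb T}\|\xi\|_{\mathbb T},\qquad H(z)\le\frac{2\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}}{1-|z|^2}. \tag{4.8}$$
The integrand in (4.7) equals $H\sqrt\kappa\,e^{\phi/2}$.

*Step 3: proof of (a).* Choose $\phi=t^2(1-|z|^2)$. By (4.8), the integral in (4.7) is at most
$$\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}\;t\int_0^1e^{t^2(1-\rho^2)/2}\,2\rho\,d\rho=\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}\;\frac2t\big(e^{t^2/2}-1\big).$$
This proves (a).

*Step 4: proof of (b).* If $k=1$, then $L(\mathbb D)$ is a compact convex set of vectors of norm at least $1$. The unit vector $v$ in the direction of its point of least norm satisfies $\operatorname{Re}v^*L(z)\ge1$ on $\mathbb D$. Proposition 4.1(b) gives $\varepsilon(L)\ge1$, which suffices.

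Let $k\ge2$. By Cauchy–Binet, $\det(L^*L)$ is a sum of squared moduli of polynomials of degree at most $k$. So $\psi=\log\det(L^*L)$ is subharmonic on $\mathbb C$, with $\psi\le2k\log|z|+\mathcal O(1)$ at infinity. Jensen's formula then gives $\int_{\mathbb D}\partial\bar\partial\psi\,d\alpha\le k$. Moreover, $\partial\psi=\operatorname{tr}(L^+B)$, so (4.6) gives $\partial\bar\partial\psi=\operatorname{tr}(W^*W)\ge\kappa$. Hence
$$\int_{\mathbb D}\kappa\,d\alpha\le k. \tag{4.9}$$

This time we choose the Green potential
$$\phi(z)=\int_{\mathbb D}\log\frac1{b(z,\zeta)}\;\kappa(\zeta)\,d\alpha(\zeta),\qquad b(z,\zeta)=\Big|\frac{z-\zeta}{1-\bar\zeta z}\Big|^2 .$$
Since $\kappa$ is bounded, $\phi$ is continuous and vanishes on $\mathbb T$, and $\partial\bar\partial\phi=-\kappa$. Put $Y=t^2/k\ge1$ and $M=\min(1/b,Y)$, so that
$$\log(1/b)=\log^+\!\big(1/(Yb)\big)+\log M .$$
For $|z|<1$ and $0<s\le1$, the set $\{\zeta:b(z,\zeta)<s\}$ is a disc of radius $\sqrt s\,(1-|z|^2)/(1-s|z|^2)\le\sqrt s$. The first term therefore contributes at most $t^2\int_0^\infty Y^{-1}e^{-v}\,dv=k$ to $\phi$.

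By (4.9), the measure $d\nu=k^{-1}\kappa\,d\alpha$ has mass at most $1$. Since $1\le M\le Y$, we get
$$\tfrac12\phi(z)\le\tfrac k2+\big(\tfrac k2-1\big)\log Y+\int\log M(z,\zeta)\,d\nu(\zeta).$$
We apply Jensen's inequality to the last term, assigning any missing mass to the value $M=1$. This yields
$$e^{\phi(z)/2}\le e^{k/2}Y^{k/2-1}\Big(1+\int\big(M(z,\zeta)-1\big)\,d\nu(\zeta)\Big). \tag{4.10}$$

It remains to integrate the two terms in parentheses against $H\sqrt\kappa$. By (4.8), the first contributes at most $t\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}$. For the second, the Möbius invariance of $(1-|z|^2)^{-2}d\alpha(z)$ gives, for each $|\zeta|<1$,
$$\int_{\mathbb D}\frac{(M(z,\zeta)-1)^2}{(1-|z|^2)^2}\,d\alpha(z)=\int_0^1\Big(\frac{\min(1/s,Y)-1}{1-s}\Big)^2ds\le\int_0^1\min(1/s,Y)^2\,ds\le2Y .$$
By the pointwise bound in (4.8), Cauchy–Schwarz, and (4.9),
$$\int_{\mathbb D}H\sqrt\kappa\,\big(M(\cdot,\zeta)-1\big)\,d\alpha\le2\sqrt{2kY}\,\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}=2\sqrt2\,t\,\|c\|_{\mathbb T}\|\xi\|_{\mathbb T}.$$
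Integration with respect to $\nu$ preserves this bound. Now (4.7) and (4.10) give
$$\|c\|_{\mathbb T}\le\big(1+(1+2\sqrt2)\,te^{k/2}Y^{k/2-1}\big)\|\xi\|_{\mathbb T}\le5te^{k/2}Y^{k/2-1}\|\xi\|_{\mathbb T}=\gamma_k(t)\|\xi\|_{\mathbb T}. \qquad\square$$

## 5. The ghost-free radius for the polynomial eigenvalue problem

We return to the polynomial and compare the margin with the Taylor remainder.

PROPOSITION 5.1. *Let $\eta\ge0$ and $t>0$. Take $\gamma=\gamma_\infty(t)$ or, provided that $k\le t^2$, $\gamma=\gamma_k(t)$. If $\eta t^2\gamma<1$, then every $0<R\le t/(1+\eta t^2)$ is attainable in dimension $k$. If $\sigma(\tau)\ge\delta$, the test space can be taken as $Q\,p(\tau)\,\mathcal U$ with $Q$ Hermitian positive semidefinite.*

*Proof.* Normalize as in (1.2). If $\sigma(0)<1$, there are no ghosts. Otherwise let $r$ be the largest number in $[0,R]$ such that $\sigma(z)\ge1$ for $|z|\le r$. Every ghost in the disc of radius $R$ has modulus at most $r$, so it suffices to exclude Petrov values from $|z|\le r$.

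Put $\beta=1-\eta r^2$. This is positive, because $r\le t$ and $\gamma\ge1$. From $r(1+\eta t^2)\le t$ we obtain $r\le t-\eta r^2t=\beta t$. Define
$$L(z)=\beta^{-1}\big(p(0)U+z\,r\,p'(0)U\big).$$
By Taylor's theorem, $\|p(rz)U-\beta L(z)\|\le\eta r^2$ on $\mathbb D$. Hence $\sigma_{\min}(L(z))\ge1$ on $\mathbb D$, and the coefficient of $z$ has norm at most $r/\beta\le t$.

Theorem 4.2 gives $\varepsilon(L)\ge1/\gamma$. Proposition 4.1(a) with $\varepsilon=1/\gamma$ then provides a test space $Q\,p(0)\,\mathcal U$ for which
$$\sigma_{\min}\big(V^*p(rz)U\big)\ge\beta/\gamma-\eta r^2\ge\beta\,(1/\gamma-\eta t^2)>0,\qquad z\in\mathbb D. \qquad\square$$

For $\eta=0$ every $t$ is allowed, so $R_k(0)=\infty$, as pole assignment suggests. For $\eta>0$ it remains to choose $t$ and the size of the example.

*Proof of Theorem 1.1.* (a) Take $t^2=2N-2\log N$. Then $\eta e^{t^2/2}=1/N$, and for $N\ge9$,
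$$\eta t^2\gamma_\infty(t)\le2Ne^{-N}+\sqrt{8/N}<1 .$$
Proposition 5.1 gives the lower bound for every $k$.

For the upper bound let $j=\lceil2N\rceil\ge18$. Stirling's inequality gives $(j-1)!\le e\,j^{-1/2}(j/e)^j\le(j/e)^j$. Therefore
$$s_{j-1}^2\le(j/e)\,e^{2N/j}\le j\le2N+1 .$$
Since $j-1\le k$, we have $R_k\le R_{j-1}$, and Theorem 3.1 gives the claim.

(b) Write $\Lambda=\sqrt{k/e}\;\eta^{-1/(k+1)}$ and $\chi=(\log2k)/k$. Stirling's formula gives $\log s_k=\log\Lambda+\mathcal O(\chi)$. Since $k\le2N$, we also have $\eta s_k\le\sqrt{k\eta}\le\sqrt k\,e^{-k/4}=\mathcal O(\chi)$. The upper bound now follows from Theorem 3.1.

For the lower bound take $t=\Lambda\,(4k^{3/2})^{-1/(k+1)}$, so that $\log t=\log\Lambda+\mathcal O(\chi)$. If $t^2\ge k$, then
$$\eta t^2\gamma_k(t)=\frac5{4\sqrt e}<1,\qquad\eta t^2\le\frac1{\gamma_k(t)}\le e^{-k/2},$$
and Proposition 5.1 gives $\log R_k\ge\log t-\mathcal O(\chi)$. If instead $t^2<k\le2N$, the lower bound in (a) gives
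$$\log R_k\ge\tfrac12\log2N-\mathcal O\big((\log N)/N\big)\ge\log t-\mathcal O(\chi). \qquad\square$$

Table 5.1 evaluates the bounds of part (a). They should be compared with the radius of about $2$ for the harmonic test space.

TABLE 5.1
*Bounds for $R_\infty(\eta)$ from Theorem 1.1(a), rounded outward.*

| $\eta$ | $10^{-4}$ | $10^{-8}$ | $10^{-12}$ | $10^{-16}$ |
|---|---|---|---|---|
| lower bound | 3.7 | 5.5 | 6.9 | 8.1 |
| upper bound | 4.5 | 6.2 | 7.6 | 8.7 |

The weight $Q$ need not be formed. From (4.3),
$$S_{i+1}=S_0-A^*B\,(B^*B+S_i)^+B^*A,\qquad Q_{i+1}A=A-B\,(B^*B+S_i)^+B^*A .$$
The iteration thus involves only the small Gram matrices of $p(\tau)U$ and $p'(\tau)U$, and no solves with $p(\tau)$. Since the last inequality in the proof of Proposition 5.1 is strict, a sufficiently late iterate already gives a valid test space. We do not estimate the number of steps or the cost of finding $r$.

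We also remark that it matters that ghosts are defined through the search space. Suppose, in the normalization (1.2), that the full polynomial satisfies $\sigma_{\min}(p(z))\ge1$ and $\|p''(z)\|\le2\eta$ for $|z|\le r$, where $r<(2\eta)^{-1/2}$. Then $U^*(p(0)+zrp'(0))^{-1}$ is a holomorphic left inverse of $(p(0)+zrp'(0))U$ on $\mathbb D$. Proposition 4.1 gives a margin $1-\eta r^2>\eta r^2$, so this disc can be cleared of Petrov values. The logarithmic barrier therefore concerns the backward error of extracted *pairs*. A value on its own may have a small backward error, due to a vector outside $\mathcal U$.

## 6. Conclusions

For linear eigenproblems, a suitable test space clears any prescribed disc of $\delta$-ghosts. For polynomial eigenproblems this fails already in degree two. In the worst case, the best radius is asymptotically $\sqrt{2\log(1/\eta)}\;\delta/\mu_1$, and this case occurs for search spaces of dimension about $2\log(1/\eta)$. For smaller dimensions $k$, the radius has order $\sqrt k\,\eta^{-1/(k+1)}\delta/\mu_1$.

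These results support the harmonic approach of [3] in two ways. With the Euclidean inner product, its worst-case radius over all dimensions is within a slowly growing factor of that of any Petrov–Galerkin extraction. With a semidefinite weight computed from $p(\tau)U$ and $p'(\tau)U$, it is asymptotically optimal.

Our positive result is an inclusion theorem. If the search space does offer a small residual somewhere in the disc, we do not claim that every Petrov pair in that disc has a small residual. The upper bounds of Theorem 1.1 apply to this stronger requirement too, but whether they are sharp for it remains open.
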